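# An Optimal A Priori Analysis of Logic Sampling for Evidence with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

The cost of logic sampling in a belief network is governed by the probability $p$ of the evidence, which is not known in advance. Chavez and Cooper [1] bracketed $p$ between two products of table entries, $p'$ and $p''$, that can be exponentially far apart. We determine how well $p$ can be located within that bracket when the causes are independent and the likelihood is positive, nondecreasing, and log-submodular. Two-level noisy-OR networks with leaks are the principal example. Write $L=\ln(p''/p)$ and $B=\ln(p''/p')$. We prove that annealed Markov simulation, stopped after $O(\log(2+B))$ sweeps, overestimates $L$ on average by at most about $L\ln(B/L)$, however slowly the chain mixes. Unless **NP** = **RP**, no polynomial-time algorithm improves that error by a constant fraction of $B$ at any fixed ratio $L/B$. We also estimate $1+\ln(1/p)$ within a polylogarithmic factor for positive findings in noisy-OR networks of any fixed depth. Finally, we show that a comparable forecast of the cost of likelihood weighting is **NP**-hard.

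## 1.0 Introduction

Logic sampling [2] simulates a belief network in graphical order and keeps the trials that agree with a set $F$ of findings. To collect $N$ successes, it needs $N/p$ trials on average, where $p=P(F)$. Chavez and Cooper [1] wanted to bound that cost without waiting for a success, so that a user or a meta-algorithm could decide whether to simulate at all. They reduced the question to bounding $p$, for which they used

$$p'=\prod_{f\in F}\min P(f\mid \text{parents of } f)\;\le\; p\;\le\; p''=\prod_{f\in F}\max P(f\mid \text{parents of } f). \qquad (1)$$

They left the corresponding analysis of importance sampling open.

Approximate inference has since been shown to be **NP**-hard [3]. For two-level noisy-OR networks such as QMR-DT [4], Quickscore computes $p$ in time exponential in the number of positive findings [5]. Variational methods bound $p$ from both sides [6], and large-deviation bounds are provably accurate when the links are weak [7]. Approximation schemes exist under restrictions on the degrees [8, 9]. The bounded-variance algorithm has an a priori running time proportional to $p''/p'$ [10]. We know of no previous polynomial-time method that estimates even $\ln(1/p)$ within a logarithmic factor for arbitrary links and priors.

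Let the *causes* $X_1,\dots,X_n$ be independent, each with values in a finite ordered set, and let $w(x)=P(F\mid X=x)$. Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. We say that the evidence has *diminishing returns* if $w$ is positive and nondecreasing, and

$$w(x\vee y)\,w(x\wedge y)\le w(x)\,w(y)\quad\text{for all } x,y. \qquad (2)$$

Condition (2) expresses explaining away: a cause raises the likelihood by a smaller factor when other causes are present. It places no restriction on priors, degrees, or strengths of interaction.

For such evidence, our main result finds the polynomial-time limit of a priori analysis. Let $\xi=\ln(p''/p)/\ln(p''/p')$ be the position of $p$ in the bracket. We compute an estimate that lies, up to any fixed additive tolerance, between

$$\xi\quad\text{and}\quad \xi\ln(e/\xi)$$

(Theorem 1). Lowering that curve at any point is **NP**-hard (Theorem 2). For two-level noisy-OR networks with $m$ positive findings, the best polynomial-time approximation factor for $\ln(1/p)$ is asymptotically $\ln m$, unless **NP** = **RP**.

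The algorithm is standard. It is Pearl's Markov simulation [11] inside annealed importance sampling [12, 13]. Our contribution is an entropy inequality that replaces the usual assumption of rapid mixing. Separate arguments treat positive findings in noisy-OR networks of fixed depth (Theorem 3) and the cost of likelihood weighting (Theorem 4).

## 2.0 Methods and Procedures

Suppose that the evidence has diminishing returns. Let $\pi=\pi_1\times\dots\times\pi_n$ be the prior, with values of probability zero discarded. Put $p'=\min w$ and $p''=\max w$. These are the values of $w$ at the least and greatest configurations, and they agree with (1) in a two-level network with nondecreasing tables. We assume $p'<p''$, since otherwise $p$ is known. We count arithmetic operations on real numbers. Rounding to polynomially many bits changes the simulations below negligibly.

A *noisy-OR* finding with binary causes is absent with probability $(1-\lambda)\prod_i(1-\theta_i)^{x_i}$, where $\lambda$ is its leak and the $\theta_i$ are its link strengths. If the finding is positive, its log-likelihood is the concave increasing function $\ln(1-e^{-u})$ of a linear form $u$ with nonnegative coefficients. (Links of strength 1 are a limiting case.) Hence any set of positive findings with nonzero leaks has diminishing returns.

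Negative noisy-OR findings contribute a product of single-cause factors. We can therefore compute their probability exactly and condition on them, and the causes remain independent. That step can only narrow the bracket (1).

Define

$$H(x)=\ln\frac{p''}{w(x)},\qquad B=\ln\frac{p''}{p'},\qquad L=\ln\frac{p''}{p},$$

so that $0\le H\le B$. For $0\le\beta\le1$, let

$$L(\beta)=-\ln \mathbb E_\pi e^{-\beta H},\qquad \mu_\beta(x)=\pi(x)\,e^{L(\beta)-\beta H(x)}.$$

Thus $\mu_0$ is the prior, $\mu_1$ is the posterior, and $L(1)=L$. The *free energy* of a distribution $\nu$ is

$$\Phi_\beta(\nu)=\mathrm{KL}(\nu\|\pi)+\beta\,\mathbb E_\nu H=L(\beta)+\mathrm{KL}(\nu\|\mu_\beta), \qquad (3)$$

where KL denotes relative entropy. It is convex in $\nu$, and its minimum is $L(\beta)$.

Let $G_{\beta,i}$ be the operation that redraws cause $i$ from its conditional distribution under $\mu_\beta$, given the other causes. A step of Markov simulation is $G_\beta=\frac1n\sum_iG_{\beta,i}$, and we call $n$ steps a *sweep*. A step needs one evaluation of $w$ for each value of the chosen cause. In a two-level noisy-OR network, a sweep takes expected time linear in the size of the network, as does one trial of logic sampling.

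The analysis rests on the following inequality.

**LEMMA 1.**

If the evidence has diminishing returns, then, for every distribution $\nu$ and every $\beta\in[0,1]$,

$$\beta\,\mathbb E_\nu H\;\le\; L(\beta)+n\,\bigl[\Phi_\beta(\nu)-\Phi_\beta(\nu G_\beta)\bigr]. \qquad (4)$$

**Proof.** Take independent uniform random numbers $U_1,\dots,U_n$. Generate $X\sim\nu$ one coordinate at a time, letting $X_j$ be the $U_j$-quantile of its conditional law $a_j$ given $X_1,\dots,X_{j-1}$. Generate $Y\sim\mu_\beta$ in the same way from the *same* random numbers, with conditional laws $b_j$. Let $Z^i$ be $X$ with its $i$th coordinate replaced by $\max(X_i,Y_i)$, and let $\nu^i$ be the law of $Z^i$. We bound the two terms of $\Phi_\beta(\nu^i)$ in turn.

First consider $H$. Put $V^0=X$ and $V^i=V^{i-1}\vee Z^i$. Then $V^{i-1}\wedge Z^i=X$, so (2) gives

$$H(Z^i)-H(X)\le H(V^i)-H(V^{i-1}).$$

Since $V^n=X\vee Y$ and $H$ is nonincreasing,

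$$\sum_i\bigl[H(Z^i)-H(X)\bigr]\le H(Y)-H(X). \qquad (5)$$

Next consider relative entropy. Suppose that a random vector $Z$ has each coordinate $Z_j$ determined by $U_1,\dots,U_j$. Let $c_j$ be the conditional law of $Z_j$ given $U_1,\dots,U_{j-1}$. The conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$ is an average of $c_j$. By the chain rule and convexity,

$$\mathrm{KL}(\text{law of }Z\,\|\,\pi)\le\sum_j\mathbb E\,\mathrm{KL}(c_j\|\pi_j). \qquad (6)$$

Equality holds for $X$, with $c_j=a_j$, and for $Y$, with $c_j=b_j$.

For $Z^i$, we have $c_j=a_j$ whenever $j\ne i$. The law $c_i$ has as its distribution function the minimum of those of $a_i$ and $b_i$. Let $c_i'$ be the law whose distribution function is their maximum. At each value $v$, the masses $c_i(v)$ and $c_i'(v)$ lie between $a_i(v)$ and $b_i(v)$, and they sum to $a_i(v)+b_i(v)$. Convexity of $t\mapsto t\ln(t/\pi_i(v))$ therefore gives

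$$\mathrm{KL}(c_i\|\pi_i)+\mathrm{KL}(c_i'\|\pi_i)\le \mathrm{KL}(a_i\|\pi_i)+\mathrm{KL}(b_i\|\pi_i).$$

We drop the nonnegative second term and apply (6), obtaining

$$\mathrm{KL}(\nu^i\|\pi)\le \mathrm{KL}(\nu\|\pi)+\mathbb E\,\mathrm{KL}(b_i\|\pi_i).$$

The last terms sum over $i$ to $\mathrm{KL}(\mu_\beta\|\pi)$. Together with (5), this shows that

$$\sum_i\bigl[\Phi_\beta(\nu^i)-\Phi_\beta(\nu)\bigr]\le \mathrm{KL}(\mu_\beta\|\pi)+\beta\,\mathbb E_{\mu_\beta}H-\beta\,\mathbb E_\nu H=L(\beta)-\beta\,\mathbb E_\nu H. \qquad (7)$$

Finally, $\nu^i$ and $\nu G_{\beta,i}$ have the same marginal on the coordinates other than $i$. Among all distributions with that marginal, $\nu G_{\beta,i}$ minimizes $\mathrm{KL}(\cdot\|\mu_\beta)$, by the chain rule. Hence

$$\Phi_\beta(\nu G_\beta)\le\frac1n\sum_i\Phi_\beta(\nu G_{\beta,i})\le\frac1n\sum_i\Phi_\beta(\nu^i).$$

Substitution in (7) proves (4). Q.E.D.

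The lemma limits how bad a trap can be. At $\beta=1$, a distribution whose free energy has nearly stopped falling has expected log-likelihood at least about $\ln p$, even if it is far from the posterior.

Now fix $0<\eta\le\frac12$, and set

$$T=\Bigl\lceil \frac n\eta\ln\frac{1+B}{\eta}\Bigr\rceil,\qquad \beta_t=\Bigl(1-\frac\eta n\Bigr)^{T-t}\quad(0\le t\le T).$$

A *run* draws $X^0$ from the prior, obtains $X^t$ from $X^{t-1}$ by one step of $G_{\beta_t}$, and returns

$$W=\beta_0H(X^0)+\sum_{t=1}^T(\beta_t-\beta_{t-1})\,H(X^{t-1}). \qquad (8)$$

Let $W_t$ be the partial sum through term $t$. Because $G_{\beta_t}$ preserves $\mu_{\beta_t}$, induction on $t$ gives $\mathbb E[e^{-W_t};X^t=x]=\pi(x)e^{-\beta_tH(x)}$. We recover the familiar identity $\mathbb E e^{-W}=e^{-L}$ [12, 13].

Let $\nu_t$ be the law of $X^t$, and let $\Delta_t=\Phi_{\beta_t}(\nu_{t-1})-\Phi_{\beta_t}(\nu_t)$. This decrease is nonnegative by the data-processing inequality. We have $\Phi_{\beta_0}(\nu_0)=\beta_0\mathbb E_\pi H$, and

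$$\Phi_{\beta_t}(\nu_t)-\Phi_{\beta_{t-1}}(\nu_{t-1})=(\beta_t-\beta_{t-1})\,\mathbb EH(X^{t-1})-\Delta_t.$$

Summing over $t$ and using (3), we find that

$$\mathbb EW-L=\sum_t\Delta_t+\mathrm{KL}(\nu_T\|\mu_1). \qquad (9)$$

The schedule has $\beta_t-\beta_{t-1}=\eta\beta_t/n$. Lemma 1, applied to $\nu_{t-1}$ at $\beta_t$, therefore yields

$$(\beta_t-\beta_{t-1})\,\mathbb EH(X^{t-1})\le(\beta_t-\beta_{t-1})\frac{L(\beta_t)}{\beta_t}+\eta\Delta_t. \qquad (10)$$

To bound $L(\beta)$, let $D=\mathrm{KL}(\mu_1\|\pi)$, so that $\mathbb E_{\mu_1}H=L-D$. Evaluating $\Phi_\beta$ at the prior and at the posterior gives

$$\frac{L(\beta)}\beta\le\psi(\beta)=\min\Bigl\{B,\;L-D+\frac D\beta\Bigr\}.$$

The function $\psi$ is nonnegative and nonincreasing. Its two branches meet at $\beta=D/(B-L+D)$, and

$$\int_0^1\psi(\beta)\,d\beta=L+\Gamma,\qquad\text{where }\ \Gamma=D\ln\Bigl(1+\frac{B-L}D\Bigr). \qquad (11)$$

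Since $u\ln(1+v/u)$ increases with both $u$ and $v$, and $D\le L$, we have $\Gamma\le L\ln(B/L)$.

Now sum (10) over $t$. We use $\beta_0\le\eta/(1+B)$ for the first term of (8), and (9) for the terms $\Delta_t$:

$$\mathbb EW\le\eta\min(1,B)+L+\Gamma+\eta\,(\mathbb EW-L).$$

Rearrangement gives our main result.

**THEOREM 1.**

Let the causes be independent, let the evidence have diminishing returns, and let $0<\eta\le\frac12$. A run of $T$ steps, about $\eta^{-1}\ln((1+B)/\eta)$ sweeps, returns $W\in[0,B]$ such that $p''e^{-W}$ is an unbiased estimator of $p$, and

$$L\;\le\;\mathbb EW\;\le\;L+\frac{\Gamma+\eta\min(1,B)}{1-\eta},\qquad \Gamma\le L\ln\frac BL. \qquad (12)$$

In particular, with $\xi=L/B$,

$$\xi\le \mathbb EW/B\le\xi\ln(e/\xi)+3\eta.$$

The law of the final state satisfies $\mathrm{KL}(\nu_T\|\mu_1)\le\mathbb EW-L$.

Because $W/B\in[0,1]$, the average of $O(\eta^{-2})$ runs estimates $\mathbb EW/B$ within $\eta$ with probability $3/4$.

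A few runs also give confidence bounds on $L$ itself. For $0<\gamma<\frac12$, make $r=\lceil\eta^{-1}\ln(1/\gamma)\rceil$ runs, and put $\hat L=\min W+\ln(r/\gamma)$. Since $\mathbb Ee^{L-W}=1$, Markov's inequality and a union bound give $P(\hat L<L)\le\gamma$.

The same identity gives $\mathbb E(L-W)_+\le1$. Hence $\mathbb E(W-L)_+\le(\Gamma+1)/(1-\eta)$, and each run has $W-L\le(\Gamma+1)/(1-\eta)^2$ with probability at least $\eta$. Therefore, with probability at least $1-2\gamma$,

$$L\le\hat L\le L+\frac{\Gamma+1}{(1-\eta)^2}+\ln\frac r\gamma\le\frac{L\ln(eB/L)+1}{(1-\eta)^2}+\ln\frac r\gamma. \qquad (13)$$

The last expression increases with $L$ on $[0,B]$. Thus $\hat L$ yields both a lower and an upper bound on $p$, and these can replace $p'$ and $p''$ in the trial counts of [1].

For noisy-OR networks, we can remove the dependence on the leaks. Condition on the negative findings, let $m\ge2$ positive findings remain, and write $\ell=\ln(1/p)$. Fix $\eta$ and $\gamma$, and suppose that we know a number $M$ with $\ell\le M\le C(\ell+1)$.

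Give each finding an additional independent leak of probability $e^{-M}/m$. The new evidence probability lies between $p$ and $2p$. The new network has $L\le\ell$ and $B\le m(C+\ln m)(\ell+1)$, so

$$\Gamma\le\ell\ln(1+B/\ell)\le\ell\ln\bigl(2m(C+\ln m)\bigr)+1.$$

By (13), the number $M'=\hat L+\ln(2/p'')$, computed in the new network, satisfies

$$\ell\le M'\le\Bigl[1+(1-\eta)^{-2}\ln\bigl(2m(C+\ln m)\bigr)\Bigr]\ell+O(1).$$

We start from $M=\sum_{f\in F}\ln(1/P(f))$, which has a closed form. Harris's inequality [14] states that increasing events in a product space are positively correlated, so $\ell\le M$. Also $M\le m\ell$, because each $P(f)\ge p$. One application of the preceding step reduces $C$ from $m$ to $O(\ln m)$. A second application, with $\eta$ and $\gamma$ small, gives the following.

**COROLLARY 1.**

Fix $\varepsilon>0$. Consider two-level noisy-OR networks with independent causes, arbitrary links and leaks, $m\ge2$ positive findings, any negative findings, and $p>0$. A polynomial-time algorithm returns, with probability at least $3/4$, a number $M$ such that

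$$\ln(1/p)\le M\le\bigl((1+\varepsilon)\ln m+O(1)\bigr)\ln(1/p)+O(1).$$

We next show that these guarantees cannot be improved. Feige, Lovász, and Tetali [15] proved the following for all constants $c,\varepsilon>0$. Given $n$ subsets of $m$ points and an integer $k$, it is **NP**-hard to distinguish two cases:

- Some $k$ of the sets cover all the points.
- For every $s\le ck$, any $s$ of the sets leave uncovered at least a fraction $(1-1/k)^s-\varepsilon$ of the points.

Bounded $k$ can be handled by exhaustive search, so we may take the fraction in the second case to be at least $e^{-s/k}-2\varepsilon$. We may also assume that every point lies in some set.

Fix a rational $\xi=s_1/s_2$ in $(0,1)$, and take $c=1/\xi$ and $h=\lceil n/\varepsilon\rceil$. Make each set a cause with prior probability $2^{-s_1mh}$. Make each point a positive finding with leak $2^{-s_2kh}$, linked with strength 1 to the sets that contain it. Then $p''=1$ and $B=s_2kmh\ln2$. Each cause has prior probability $e^{-\xi B/k}$, and $2^n\le e^{\varepsilon B}$.

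In the first case, the $k$ covering causes are all present with probability $e^{-\xi B}$, so $L\le\xi B$.

In the second case, consider a configuration with $tk$ causes present. If $t\le c$, it contributes at most $\exp[-B(\xi t+e^{-t}-2\varepsilon)]$ to $p$. If $t>c$, it contributes at most $e^{-B}$. The minimum of $\xi t+e^{-t}$ is $\xi\ln(e/\xi)$, which is at most 1. Summing over the $2^n$ configurations, we obtain $L\ge(\xi\ln(e/\xi)-3\varepsilon)B$.

For the dependence on $m$, apply the same construction to an arbitrary set-cover instance, with no leaks and with priors $2^{-nm}$. If a smallest cover has $k$ sets, then $2^{-knm}\le p\le2^{n-knm}$. Thus $\log_2(1/p)/(nm)$ lies in $[k-1/m,\,k]$. Dinur and Steurer [16] proved that approximating $k$ within $(1-\varepsilon)\ln m$ is **NP**-hard. We have established the following.

**THEOREM 2.**

For every rational $\xi\in(0,1)$ and every sufficiently small $\varepsilon>0$, it is **NP**-hard to distinguish

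$$L/B\le\xi\qquad\text{from}\qquad L/B\ge\xi\ln(e/\xi)-\varepsilon,$$

even for positive findings in two-level noisy-OR networks with nonzero leaks. Moreover, unless **NP** = **RP**, the coefficient $1+\varepsilon$ in Corollary 1 cannot be replaced by $1-\varepsilon$.

With $+\varepsilon$ in place of $-\varepsilon$, Theorem 1 decides the displayed problem for all evidence with diminishing returns. The threshold is therefore exact.

In deeper noisy-OR networks, two links on a path can reinforce each other, so we need a different argument. Add a source node that is always present, and represent priors and leaks as links from it. Let each link $i$ be *open* independently with probability $\theta_i>0$. A node is present exactly when an open path reaches it from the source.

Suppose that every directed path has at most $d$ links and that $F$ consists of $m$ positive findings. Then $F$ is an increasing event in the links. We again write $\ell=\ln(1/p)$, and we set $\kappa=4d\ln(2m)$.

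**LEMMA 2.**

In such a network, if $p>0$, then

$$\sum_i\bigl[P(i\text{ open}\mid F)-\theta_i\bigr]\le\kappa(\ell+1). \qquad (14)$$

**Proof.** First suppose that $F$ is a conjunction of at most $m$ *clauses*, each requiring an open link in some given set. Call a link *critical* if it is the only open link of some clause. Conditioning on the other links shows that

$$P(i\text{ open}\mid F)-\theta_i=(1-\theta_i)\,P(i\text{ critical}\mid F).$$

Let $\Lambda=2\ln(2m)$. Call a clause *light* if its probabilities $\theta_i$ sum to at most $\Lambda$, and *heavy* otherwise.

The probability that a heavy clause has at most one open link is at most $2\prod(1-\theta_i/2)\le2e^{-\Lambda/2}=1/m$, where the product runs over the clause. By Harris's inequality, conditioning on $F$ cannot increase that probability. Heavy clauses therefore contribute at most 1 to the sum in (14).

For a configuration $z$, call a set $I$ of closed links a *repair* if it is inclusion-minimal among the sets whose opening satisfies all light clauses. Consider a process that repeatedly takes the first unsatisfied light clause and opens one of its links. It chooses link $i$ with probability $\theta_i/\Lambda$, and aborts with the remaining probability. This process outputs each repair $I$ with probability at least $\prod_{i\in I}\theta_i/\Lambda$. For each $z$, those products consequently sum to at most 1.

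If $y$ satisfies $F$, let $J(y)$ be the set of links critical for a light clause. Every $I\subseteq J(y)$ is a repair of the configuration $z$ obtained from $y$ by closing $I$. Moreover,

$$P(z)\prod_{i\in I}\theta_i=P(y)\prod_{i\in I}(1-\theta_i).$$

Summing over the pairs $(y,I)$ gives

$$\sum_{y\text{ satisfying }F}P(y)\prod_{i\in J(y)}\Bigl(1+\frac{1-\theta_i}\Lambda\Bigr)\le1.$$

Jensen's inequality, with $\ln(1+t)\ge t/2$ on $[0,1]$, now gives $\mathbb E[\sum_{i\in J}(1-\theta_i)\mid F]\le2\Lambda\ell$. For a conjunction of clauses, the sum in (14) is thus at most $2\Lambda\ell+1$.

In general, define the *level* of a link as the length of the longest path ending with that link. A path contains at most one link of each level. Given the state $Z$ of all links outside one level, $F$ is therefore a conjunction of at most $m$ clauses in the links of that level. By Jensen's inequality, $\mathbb E[-\ln P(F\mid Z)\mid F]\le\ell$. Each of the at most $d$ levels thus contributes at most $2\Lambda\ell+1$. Q.E.D.

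Multiply the odds of every link by $e^s$, so that its probability becomes

$$\theta_i(s)=\frac{\theta_ie^s}{1-\theta_i+\theta_ie^s}.$$

Let $\ell(s)$ be the resulting value of $\ln(1/p)$. The derivative $-\ell'(s)$ is the left side of (14) for the modified network. Integration gives

$$\ell+1\le e\,\bigl(\ell(1/\kappa)+1\bigr). \qquad (15)$$

Now perform one trial of logic sampling, opening link $i$ when a uniform number $U_i$ is at most $\theta_i$. Let $c_i=\min\{s\ge0:\theta_i(s)\ge U_i\}$. Give each open link the price 0, and each closed link the price $2c_i+\ln(2\kappa)$. Let $R$ be the least total price of a set of links that connects the source to all the findings.

To bound $R$ from above, generate a posterior sample of the links in sequence from the same numbers $U_i$. Link $i$ is opened when $U_i\le q_i$, where $q_i$ is its posterior probability given the earlier links. We have $q_i\ge\theta_i$, because $F$ is increasing. Direct integration shows that $\int_0^{q_i}c_i\,dU_i$ is the binary relative entropy $\mathrm{KL}(q_i\|\theta_i)$. By the chain rule, these entropies have total expectation $\ell$. The posterior sample connects all the findings, so Lemma 2 gives

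$$\mathbb ER\le2\ell+\kappa\ln(2\kappa)\,(\ell+1). \qquad (16)$$

To bound $R$ from below, fix the prices and select each link independently with probability $e^{-\text{price}}$. The selected links satisfy $F$ with probability at least $e^{-R}$. Averaged over the prices, the selections are still independent. Since $\theta_i'(s)\le\theta_i(1-\theta_i)e^s$, link $i$ is selected with probability

$$\theta_i+\frac1{2\kappa}\int_0^\infty e^{-2s}\theta_i'(s)\,ds\le\theta_i+\frac{\theta_i(1-\theta_i)}{2\kappa}\le\theta_i(1/\kappa).$$

The last step uses $\theta_i(s)-\theta_i\ge\theta_i(1-\theta_i)(1-e^{-s})$. Hence $\mathbb Ee^{-R}\le e^{-\ell(1/\kappa)}$. By Markov's inequality and (15), we have $\ell\le e(R+4)$ except with probability $e^{-3}$.

Computing $R$ is a directed Steiner tree problem. For graphs with $d$ layers and $m$ terminals, a randomized algorithm approximates it within $O(d\log 2m)$ in time $(\text{input size})^{O(d)}$ [17]. We put our graph in layered form by subdividing links and appending links of price zero. If $\tilde R$ is the price found, we return $M=e(\tilde R+4)$. Markov's inequality applied to (16) completes the proof of the next theorem.

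**THEOREM 3.**

Consider a noisy-OR network of depth $d$ whose evidence consists of $m$ positive findings, with $p>0$. Let $\kappa=4d\ln(2m)$. In time $(\text{input size})^{O(d)}$, and with probability at least $3/4$, we can compute $M$ such that

$$\ln(1/p)\le M\le O(\kappa^2\ln\kappa)\,\bigl(\ln(1/p)+1\bigr).$$

We turn to the question in [1] about importance sampling. *Likelihood weighting* draws the causes from the prior and estimates marginals by averaging with weights proportional to $w$. Let $N^*$ be the least number of trials that, with probability at least $3/4$, puts all $n$ estimated marginals within $1/(2n)$ of the truth.

Take a graph with $n\ge4$ vertices and independence number $k$, and let $z=8^n$. Make each vertex a cause with prior odds $o=z^{1-2n}$. Create a positive finding for each edge, with the two endpoints as its parents. Add single-parent positive findings until each cause has exactly $n$ children. Give all links strength 1, and give all findings the leak $z^{-2}$.

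A set $S$ of causes that spans $c(S)$ edges covers $n|S|-c(S)$ findings. Its posterior probability $\mu(S)$ is therefore proportional to $z^{|S|-2c(S)}$. Since $|S|-c(S)\le k$, that exponent is at most $k-1$ unless $S$ is a maximum independent set. All other sets together have posterior probability at most $2^n/z=4^{-n}$.

The true marginals consequently sum to at least $k-\frac14$. If no trial has $k$ or more causes present, the estimates sum to at most $k-1$, and one of them errs by at least $3/(4n)$. A trial has $k$ or more causes present with probability at most $2^no^k$. Hence $N^*\ge\frac34\,2^{-n}o^{-k}$.

Conversely, take $N=2^{5n}o^{-k}$ trials. Let $N_S$ of them equal $S$, and put $\hat\mu(S)=\mu(S)N_S/(N\pi(S))$. Likelihood weighting uses the normalization of $\hat\mu$.

A maximum independent set has $N\pi(S)\ge2^{4n}$, so the binomial variance gives $\mathbb E|\hat\mu(S)-\mu(S)|\le4^{-n}\mu(S)$. For every other set, that expectation is at most $2\mu(S)$. Thus $\mathbb E\|\hat\mu-\mu\|_1\le3\cdot4^{-n}$. Normalization at most doubles the distance. With probability at least $3/4$, every marginal is therefore within $24\cdot4^{-n}\le1/(2n)$ of the truth.

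It follows that $\log_2N^*=3n(2n-1)k+O(n)$. Approximating $k$ within $n^{1-\varepsilon}$ is **NP**-hard for every $\varepsilon>0$ [18]. We conclude as follows.

**THEOREM 4.**

For every $\varepsilon>0$, it is **NP**-hard to approximate $\log N^*$ within a factor $n^{1-\varepsilon}$, even for two-level noisy-OR networks with $n$ causes, at most $n^2$ positive findings, and nonzero leaks.

On these same networks, Corollary 1 estimates $\ln(1/p)$ within a factor $O(\log n)$.

Several earlier lines of work bear on our arguments. Annealing estimators for partition functions are usually analyzed with accurate samples available at each temperature [19, 20]. For log-submodular models, Gotovos, Hassani, and Krause prove rapid mixing when the model is close to a product distribution [21]. Djolonga, Jegelka, and Krause obtain constant-factor approximations to the log-partition function for a subclass of such models [22]. In our normalization, an error of that kind can be proportional to $B$, and so says little when $L\ll B$.

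Liu, Mohanty, Raghavendra, Rajaraman, and Wu developed the idea of deriving guarantees from a chain that has stalled without mixing [23]. The proof of Lemma 1 adapts a method of Ascolani, Lavenant, and Zanella [24]. They compare a Gibbs step with a one-coordinate move along a sequential coupling, and thereby prove rapid mixing for log-concave densities. The behavior of entropy under the maximum and minimum of such a coupling appears in work of Gozlan, Roberto, Samson, and Tetali [25]. We combine these devices to obtain an inequality that remains useful where sampling is intractable.

For the problem of finding a single good configuration, logarithmic guarantees go back to Wolsey [26], and a bound of the form (11) is due to Jin and colleagues [27]. Those results do not control a sum over configurations, whose logarithm can exceed that of its largest term by order $n$. The random prices in Theorem 3 adapt the perturbations of [28, 29], and the count of repairs in Lemma 2 is a weighted relative of the satisfiability coding lemma [30]. Chatterjee and Diaconis [31] showed that importance sampling needs about $e^D$ trials when the log-weights are concentrated. Theorem 4 concerns the difficulty of computing such a cost in advance.

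## 3.0 Discussion

For independent causes and evidence with diminishing returns, we have determined the best worst-case refinement of the bracket $[p',p'']$ that polynomial time allows, assuming **NP** ≠ **RP**. Markov simulation attains it in a number of sweeps doubly logarithmic in $p''/p'$. The result forecasts the cost of logic sampling. It does not make accurate inference inexpensive.

Some structural assumption is necessary. For every $\varepsilon>0$, it is **NP**-hard to tell whether a system of two-variable constraints over a suitable fixed alphabet is satisfiable or at most $\varepsilon$-satisfiable [32]. Give the variables uniform priors. Turn each nontrivial constraint into a finding whose probability is 1 when the constraint holds, and exponentially small otherwise. The two cases then have $\xi\le\varepsilon$ and $\xi\ge1-\varepsilon$. For unrestricted networks, therefore, the bracket of Chavez and Cooper is already essentially optimal.

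The restriction to positive findings in Theorem 3 is also necessary. Minimizing the number of true variables that satisfy a monotone AND of ORs of ANDs is **NP**-hard to approximate within any polylogarithmic factor [33]. Make each of the $n$ inner ANDs a cause with prior $\frac12$, and make each OR a positive finding. Make each variable an intermediate node, activated by the ANDs that contain it. Attach to that node a negative finding with link strength $1-2^{-a}$. If the minimum is $k$, then $ak\le\log_2(1/p)\le ak+n$. Taking $a\ge n$ transfers the hardness to three-level networks with mixed findings.

We have not determined the optimal factor for positive findings at depths beyond two levels. At fixed depth, a gap of roughly one logarithm separates Theorem 3 from the lower bound of Theorem 2. An analogue of Lemma 1 for steps that redraw whole paths or subtrees might close it.

## 4.0 References

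1. R. M. Chavez and G. F. Cooper. A randomized approximation analysis of logic sampling. In *Proceedings of UAI*, 1990.
2. M. Henrion. Propagating uncertainty in Bayesian networks by probabilistic logic sampling. In *Uncertainty in Artificial Intelligence 2*, North-Holland, 1988.
3. P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60, 1993.
4. M. A. Shwe et al. Probabilistic diagnosis using a reformulation of the INTERNIST-1/QMR knowledge base, I. *Methods of Information in Medicine* 30, 1991.
5. D. E. Heckerman. A tractable inference algorithm for diagnosing multiple diseases. In *Proceedings of UAI*, 1989.
6. T. S. Jaakkola and M. I. Jordan. Variational probabilistic inference and the QMR-DT network. *Journal of Artificial Intelligence Research* 10, 1999.
7. M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Proceedings of UAI*, 1998.
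8. J. Liu and P. Lu. FPTAS for counting monotone CNF. In *Proceedings of SODA*, 2015.
9. A. Moitra. Approximate counting, the Lovász local lemma, and inference in graphical models. *Journal of the ACM* 66, 2019.
10. P. Dagum and M. Luby. An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence* 93, 1997.
11. J. Pearl. Evidential reasoning using stochastic simulation of causal models. *Artificial Intelligence* 32, 1987.
12. C. Jarzynski. Nonequilibrium equality for free energy differences. *Physical Review Letters* 78, 1997.
13. R. M. Neal. Annealed importance sampling. *Statistics and Computing* 11, 2001.
14. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.
15. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica* 40, 2004.
16. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.
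17. T. Rothvoß. Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473, 2011.
18. D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3, 2007.
19. D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM* 56, 2009.
20. H. Guo, H. Liu, X. Yang, Y. Yin, and Y. Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.
21. A. Gotovos, H. Hassani, and A. Krause. Sampling from probabilistic submodular models. In *Proceedings of NIPS*, 2015.
22. J. Djolonga, S. Jegelka, and A. Krause. Provable variational inference for constrained log-submodular models. In *Proceedings of NeurIPS*, 2018.
23. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.
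24. F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv preprint, 2024.
25. N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Transport proofs of some discrete variants of the Prékopa–Leindler inequality. *Annali della Scuola Normale Superiore di Pisa* 22, 2021.
26. L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 1982.
27. T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *Proceedings of the VLDB Endowment* 14, 2021.
28. A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics* 158, 2007.
29. T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *Proceedings of ICML*, 2012.
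30. R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. In *Proceedings of FOCS*, 1997.
31. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability* 28, 2018.
32. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.
33. I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters* 89, 2004.
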